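\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\ol}{\overline}
\newcommand{\Bbar}{\overline B}

\title{Maximizing the Bregman divergence\\ through pairs of probability measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The equivalence theorem of Rauh and Mat\'u\v s for maximizers of the Bregman
  divergence from a Bregman family is given a short proof from the definitions.
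  The method also yields their theorem on local maximizers and a counterexample
  to their uniqueness conjecture.
\end{abstract}

\tableofcontents

\section{Introduction}

Write $\Pcal(Z)$ for the simplex of probability measures (pm's) on a finite
set~$Z$. Given a Bregman divergence $B$ and an associated Bregman family
$\Ecal\subseteq\Pcal(Z)$, put $B(P,\Ecal)\triangleq\inf_{R\in\Ecal}B(P,R)$.
This note concerns the following problem:

\begin{problem}
  \label{prob:B}
  Find the pm's $P$ at which $B(P,\Ecal)$ is largest.
\end{problem}

For the information divergence and exponential families, the question was
raised by Ay in 2002~\cite{Ay}. In that case Rauh~\cite{Rauh} reduced it to
maximizing an explicit function $\ol D$ of a normalized kernel vector of the
design matrix, and Mat\'u\v s and Rauh~\cite{MR} extended the correspondence to
local maximizers and critical points. In 2020, Rauh and Mat\'u\v s~\cite{RM}
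found a substitute $\Bbar$ for $\ol D$ in the Bregman setting. Their main
result, \cite[Theorem~5.1]{RM}, says that $B(\cdot,\Ecal)$ and $\Bbar$ have the
same maximum and corresponding global maximizers. A local version,
\cite[Theorem~5.5]{RM}, is conditional on a uniqueness conjecture.

The last step of their proof is short. The work lies in the theory of
projections onto the closure of~$\Ecal$, which is stated in
\cite[Proposition~2.2]{RM} without proof, by analogy with exponential families.
Projection theorems for Bregman divergences are proved in~\cite{DDL}, using
Legendre transforms and a continuous extension of the parametrization to the
boundary, and in much greater generality in~\cite{CM}, using convex duality and
a reduction to faces.

The proof given here is self-contained. It uses no convex conjugates, no faces
and no derivatives along~$\Ecal$, and it has two steps. First, a quadratic
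penalty produces the projection, with no distinction between interior and
boundary points (Proposition~\ref{prop:proj}). Second, both optimization
problems are recognized as the single problem
\begin{equation}
  \label{eq:pairs}
  \text{maximize $H(P)-H(Q)$ over all pm's $P,Q$ with equal moments,}
\end{equation}
where $H$ is the convex function that generates~$B$. Fixing $P$ gives
$B(P,\Ecal)$, and fixing the direction of $P-Q$ gives $\Bbar$
(Lemma~\ref{lem:ray}). The theorem is then a change in the order of
maximization.

The statement of Proposition~\ref{prop:proj} and its link to the Pythagorean
identity are known~\cite{CM,DDL,RM}. The penalty device is borrowed from
McShane's proof of the multiplier rule~\cite{McShane}, and it is also familiar
from regularized maximum entropy estimation~\cite{DPS}. Differences $H(P)-H(Q)$
appear as lower bounds in \cite[eq.~(20)]{Rauh} and in the proof of
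\cite[Lemma~5.4]{RM}. What appears to be new is the exact formula for $\Bbar$ in
Lemma~\ref{lem:ray} and the arguments based on it.

Section~\ref{sec:prelim} constructs the projection, and Section~\ref{sec:Bbar}
recalls the definition of~$\Bbar$. Section~\ref{sec:equiv} proves the main
theorem and then treats local maximizers. Section~\ref{sec:classical} recovers
$\ol D$ and shows that the uniqueness conjecture is false.

\section{Preliminaries: Bregman families and projections}
\label{sec:prelim}

For $z\in Z$, fix a continuous strictly convex function
$\beta_z:[0,\infty)\to\Rb$ that is differentiable on $(0,\infty)$, with
$\beta_z'$ increasing from $\beta_z'(0)\triangleq-\infty$
to~$+\infty$.\footnote{This is the setting of~\cite{RM}, with two tacit
assumptions made explicit. Strict convexity is used there to invert~$\beta_z'$.
Finiteness at $0$ is needed for the problem to make sense: if
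$\beta_z(0)=+\infty$, then every $P$ with $P(z)=0$ has infinite divergence from
all members of~$\Ecal$, and so the divergence singles out no projection.}
For pm's $P,R$ define $H(P)\triangleq\sum_z\beta_z(P(z))$ and
\begin{equation*}
  B(P,R)\triangleq H(P)-H(R)-\sum_z\beta_z'(R(z))\,[P(z)-R(z)],
\end{equation*}
with the usual convention $0\cdot\infty=0$. By strict convexity, $B(P,R)\ge0$,
with equality only for $P=R$. For small $x>0$ one has
$\beta_z(x)-\beta_z(0)\le x\beta_z'(x)\le0$. Hence the right derivative of
$\beta_z$ at $0$ is indeed $-\infty$, and $x\beta_z'(x)\to0$ as $x\to0$. The
latter shows that $B(P,\cdot):\Pcal(Z)\to[0,\infty]$ is continuous.

Let $f:Z\to\Rb^d$, and let $A$ be the matrix with columns~$f(z)$. The
\emph{Bregman family} $\Ecal$ of $f$ consists of the pm's $R$ of full support
for which
\begin{equation*}
  z\mapsto\beta_z'(R(z))-\langle\vartheta,f(z)\rangle
  \quad\text{is constant for some $\vartheta\in\Rb^d$.}
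\end{equation*}
Solving for $R(z)$ gives the parametrization used in~\cite{RM}. The closure of
$\Ecal$ is denoted by~$\ol\Ecal$. Put
\begin{equation*}
  \Ncal=\Ncal(f)\triangleq\Big\{u\in\Rb^Z : Au=0,\ \sum_z u(z)=0\Big\},
\end{equation*}
so that ``equal moments'' in~\eqref{eq:pairs} means $P-Q\in\Ncal$.

If $R\in\Ecal$, then the vector $(\beta_z'(R(z)))_z$ is orthogonal to~$\Ncal$.
Therefore, for all pm's $P,Q$ with $P-Q\in\Ncal$,
\begin{equation}
  \label{eq:pyth}
  B(P,R)=H(P)-H(Q)+B(Q,R).
\end{equation}
By continuity, this Pythagorean identity holds for all $R\in\ol\Ecal$.

\begin{proposition}
  \label{prop:proj}
  For each pm $P$, exactly one $\Pi_P\in\ol\Ecal$ satisfies $P-\Pi_P\in\Ncal$.
  It is the only $R\in\ol\Ecal$ with $B(P,R)=B(P,\Ecal)$. Moreover,
  \begin{equation}
    \label{eq:fibre}
    B(P,\Ecal)=\max\big\{H(P)-H(Q) : Q\in\Pcal(Z),\ P-Q\in\Ncal\big\},
  \end{equation}
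  and the maximum is attained precisely at $Q=\Pi_P$.
\end{proposition}

\begin{proof}
  For $n\ge1$ let $Q_n$ minimize $H(Q)+n\|A(P-Q)\|^2$ over $Q\in\Pcal(Z)$.
  Moving mass from a point $y$ with $Q_n(y)>0$ to any point $z$ changes this
  function at the rate $g(z)-g(y)$, where
  \begin{equation*}
    g(z)\triangleq\beta_z'(Q_n(z))-\big\langle 2nA(P-Q_n),f(z)\big\rangle .
  \end{equation*}
  By minimality, $g(z)\ge g(y)>-\infty$. So $Q_n$ has full support. Then $y$ is
  arbitrary, $g$ is constant, and $Q_n\in\Ecal$. Comparing $Q_n$ with $Q=P$
  gives $\|A(P-Q_n)\|^2\le(H(P)-\min H)/n$. Thus any accumulation point $\Pi$ of
  $(Q_n)$ satisfies $\Pi\in\ol\Ecal$ and $P-\Pi\in\Ncal$.

  Now let $\Pi$ be any pm with these two properties. By~\eqref{eq:pyth} with
  $Q=\Pi$, it is the only minimizer of $B(P,\cdot)$ on~$\ol\Ecal$. In particular
  it is unique, and $B(P,\Pi)=B(P,\Ecal)$ by continuity. With $R=\Pi$,
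  identity~\eqref{eq:pyth} becomes $B(P,\Ecal)=H(P)-H(Q)+B(Q,\Pi)$, which proves
  the last claim.
\end{proof}

So $\Pi_P$ is the generalized reverse Bregman projection of~\cite{RM}.

\section{The function $\Bbar$ and the second problem}
\label{sec:Bbar}

From now on $\Ncal\neq\{0\}$; otherwise $B(\cdot,\Ecal)$ vanishes
by~\eqref{eq:fibre}, and Problem~\ref{prob:Bbar} below is empty. For
$u\in\Ncal\setminus\{0\}$ let $\Fcal_u$ be the Bregman family of a function $f_u$
with $\Ncal(f_u)=\Rb u$. It consists of the pm's $R$ of full support with
$\sum_z u(z)\beta_z'(R(z))=0$, so it contains~$\Ecal$. Write $\Pi_{u,P}$ for the
projection of $P$ to~$\Fcal_u$. Following~\cite{RM}, define
\begin{align*}
  \Pcal_u^+&\triangleq\big\{P\in\Pcal(Z) : P-\Pi_{u,P}=tu\text{ for some }t>0\big\},\\
  \Bbar(u)&\triangleq\max\big\{B(P,\Fcal_u) : P\in\Pcal_u^+\big\}.
\end{align*}
Lemma~\ref{lem:ray} will show that this maximum exists and is positive. It
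therefore makes no difference that \cite{RM} also admits the points
of~$\ol{\Fcal_u}$, where the divergence is zero. The set of maximizers in
$\Pcal_u^+$ is denoted by~$\Mcal(u)$.

\begin{problem}
  \label{prob:Bbar}
  Find the vectors $u\in\Ncal\setminus\{0\}$ at which $\Bbar(u)$ is largest.
\end{problem}

\section{Equivalence of the two problems}
\label{sec:equiv}

\begin{theorem}[{\cite[Theorem~5.1]{RM}}]
  \label{thm:main}
  \leavevmode
  \begin{enumerate}
  \item Problems~\ref{prob:B} and~\ref{prob:Bbar} have solutions, and their
    maximal values agree.
  \item For every solution $P$ of Problem~\ref{prob:B}, the vector $P-\Pi_P$
    solves Problem~\ref{prob:Bbar}, and $\Bbar(P-\Pi_P)=B(P,\Ecal)$.
  \item For every solution $u$ of Problem~\ref{prob:Bbar}, each pm $P$ with
    $B(P,\Fcal_u)=\Bbar(u)$ solves Problem~\ref{prob:B}, and
    $B(P,\Ecal)=\Bbar(u)$.
  \end{enumerate}
\end{theorem}

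The key is a description of $\Bbar$ that involves neither a family nor a
projection.

\begin{lemma}
  \label{lem:ray}
  For $u\in\Ncal\setminus\{0\}$,
  \begin{equation}
    \label{eq:ray}
    \Bbar(u)=\max\big\{H(P)-H(Q) : P,Q\in\Pcal(Z),\ P-Q\in\Rb_{\ge0}u\big\}>0 .
  \end{equation}
  If $(P,Q)$ attains this maximum, then $P\in\Mcal(u)$.
\end{lemma}

\begin{proof}
  By compactness, some pair $(P,Q)$ attains the maximum $m$ on the right. For
  $R\in\Ecal$ and small $s>0$, identity~\eqref{eq:pyth} gives
  $H(R+su)-H(R)=B(R+su,R)>0$. Hence $m>0$, and $Q=P-tu$ with $t>0$.

  The point $Q$ minimizes $H$ among the pm's on the ray $P-\Rb_{\ge0}u$, and it
  is not the endpoint of this ray. By convexity, it minimizes $H$ among the pm's
  on the whole line $P+\Rb u$. Proposition~\ref{prop:proj}, applied
  to~$\Fcal_u$, gives $Q=\Pi_{u,P}$. So $P\in\Pcal_u^+$ and $B(P,\Fcal_u)=m$.
  For any $P'\in\Pcal_u^+$ the pair $(P',\Pi_{u,P'})$ is admissible
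  in~\eqref{eq:ray}, so $B(P',\Fcal_u)=H(P')-H(\Pi_{u,P'})\le m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $M$ be the maximum in~\eqref{eq:pairs}, which exists by compactness.
  By~\eqref{eq:fibre}, $M=\max_P B(P,\Ecal)$. Since $\Ncal$ is the union of its
  rays, \eqref{eq:ray} gives $M=\max_u\Bbar(u)>0$. This is statement~1. In
  statement~2, $H(P)-H(\Pi_P)=M>0$, so $P\neq\Pi_P$ and
  \begin{equation*}
    M=H(P)-H(\Pi_P)\le\Bbar(P-\Pi_P)\le M .
  \end{equation*}
  In statement~3, the inclusion $\Ecal\subseteq\Fcal_u$ gives
  $M=B(P,\Fcal_u)\le B(P,\Ecal)\le M$.
\end{proof}

This completes the proof of the main theorem. For local maximizers,
\cite[Theorem~5.5]{RM} assumes that $B(\cdot,\Fcal_u)$ always has just one local
maximizer on $\Pcal_u^+$ \cite[Conjecture~4.3]{RM}. Formula~\eqref{eq:ray} leads
to a characterization that needs no such assumption.

\begin{theorem}
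  \label{thm:local}
  A vector $u\in\Ncal\setminus\{0\}$ maximizes $\Bbar$ locally if and only if
  every $P\in\Mcal(u)$ maximizes $B(\cdot,\Ecal)$ locally and satisfies
  $B(P,\Ecal)=\Bbar(u)$.
\end{theorem}

\begin{proof}
  Let $u$ be a local maximizer, $P\in\Mcal(u)$ and $Q=\Pi_{u,P}$. As $\Bbar$ is
  invariant under positive scaling, $P-Q$ is a local maximizer too. So all pairs
  of pm's $(P',Q')$ near $(P,Q)$ with $P'-Q'\in\Ncal$ satisfy
  \begin{equation}
    \label{eq:local}
    H(P')-H(Q')\le\Bbar(P'-Q')\le\Bbar(u)=H(P)-H(Q).
  \end{equation}
  Taking $P'=P$ shows that $Q$ minimizes $H$ on $(P+\Ncal)\cap\Pcal(Z)$ locally,
  hence globally by convexity. Thus $Q=\Pi_P$ and $B(P,\Ecal)=\Bbar(u)$. The map
  $P'\mapsto\Pi_{P'}$ is continuous, because its graph
  $\{(P',R)\in\Pcal(Z)\times\ol\Ecal : P'-R\in\Ncal\}$ is compact. For $P'$ near
  $P$ one may therefore take $Q'=\Pi_{P'}$ in~\eqref{eq:local}, which gives
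  $B(P',\Ecal)\le B(P,\Ecal)$.

  Conversely, assume the condition on $\Mcal(u)$, and suppose that $u_n\to u$ in
  $\Ncal\setminus\{0\}$ with $\Bbar(u_n)>\Bbar(u)$. Let $(P_n,Q_n)$ attain the
  maximum in~\eqref{eq:ray} for~$u_n$, with $P_n-Q_n=t_nu_n$. The $t_n$ are
  bounded, since $u\neq0$. After passing to a subsequence,
  $(P_n,Q_n,t_n)\to(P,Q,t)$, where $P-Q=tu$, $t\ge0$ and
  $H(P)-H(Q)\ge\Bbar(u)$. Lemma~\ref{lem:ray} shows that $P\in\Mcal(u)$. For
  large~$n$, formula~\eqref{eq:fibre} and the assumption give the contradiction
  \begin{equation*}
    \Bbar(u_n)=H(P_n)-H(Q_n)\le B(P_n,\Ecal)\le B(P,\Ecal)=\Bbar(u).\qedhere
  \end{equation*}
\end{proof}

The ``only if'' part is the second assertion of \cite[Theorem~5.5]{RM}, now
without the conjecture. The first assertion needs uniqueness for a single
vector only:

\begin{corollary}
  Let $P$ maximize $B(\cdot,\Ecal)$ locally. Then $u\triangleq P-\Pi_P$ is not
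  zero. If $B(\cdot,\Fcal_u)$ has just one local maximizer on~$\Pcal_u^+$, then
  $u$ maximizes $\Bbar$ locally.
\end{corollary}

\begin{proof}
  If $u=0$, then $B(\cdot,\Ecal)$ vanishes on a neighbourhood of~$P$, which thus
  lies in~$\ol\Ecal$. This neighbourhood contains two distinct pm's of full
  support whose difference is in~$\Ncal$, contrary to the uniqueness in
  Proposition~\ref{prop:proj}. So $u\neq0$.

  Since $\Pi_P\in\ol{\Fcal_u}$, the same proposition gives $\Pi_{u,P}=\Pi_P$.
  Hence $P\in\Pcal_u^+$, and the inequality
  $B(\cdot,\Fcal_u)\le B(\cdot,\Ecal)$ is an equality at~$P$. It follows that
  $P$ maximizes $B(\cdot,\Fcal_u)$ locally. By hypothesis $\Mcal(u)=\{P\}$, so
  $\Bbar(u)=B(P,\Ecal)$, and Theorem~\ref{thm:local} applies.
\end{proof}

\section{Comparison to the information divergence}
\label{sec:classical}

Take $\beta_z(x)=x\ln(x/\nu(z))$ with $\nu(z)>0$, so that $B$ is the information
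divergence. The known closed form of $\Bbar$ (see \cite[Section~6]{RM} and
\cite[Lemma~2]{Rauh}) can be read off from~\eqref{eq:ray} without the optimality
conditions for maximizers of the divergence.

Scale $u$ so that its positive and negative parts $u^+,u^-$ are pm's, and put
$\ol D(u)\triangleq H(u^+)-H(u^-)$. Splitting off $\min(P,Q)$ shows that the
pairs in~\eqref{eq:ray} are exactly
\begin{equation*}
  P=tu^++(1-t)S,\qquad Q=tu^-+(1-t)S,\qquad t\in[0,1],\ S\in\Pcal(Z).
\end{equation*}
Let $h(t)\triangleq-t\ln t-(1-t)\ln(1-t)$. Convexity and the inequality
$(a+b)\ln(a+b)\ge a\ln a+b\ln b$ give, respectively,
\begin{align*}
  H(P)&\le tH(u^+)+(1-t)H(S),\\
  H(Q)&\ge tH(u^-)+(1-t)H(S)-h(t).
\end{align*}
Both are equalities for $S=u^+$. Therefore
\begin{equation*}
  \Bbar(u)=\max_{0\le t\le1}\big[t\ol D(u)+h(t)\big]=\ln\big(1+\exp\ol D(u)\big).
\end{equation*}
The optimal $t$ lies in $(0,1)$, so strict convexity forces $S=u^+$ in every
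optimal pair. Hence $\Mcal(u)=\{u^+\}$.

For other choices of $\beta_z$ the set $\Mcal(u)$ can have several elements, so
that \cite[Conjecture~4.3]{RM} is false.

\begin{example}
  Let $Z=\{1,2,3\}$, $f=(1,-1,0)$ and $u=(1,1,-2)$, so that $\Ncal=\Rb u$. Let
  every $\beta_z$ equal $\beta(x)=x\ln x+2x^3$. The uniform pm $U$ belongs
  to~$\Fcal_u$.

  Suppose that $\Mcal(u)=\{P\}$. By symmetry $P(1)=P(2)$, so $P$ lies on the
  line $U+\Rb u$. Then $\Pi_{u,P}=U$ and $P=U+tu$ with $0<t\le\frac16$. On this
  line the convex function $H$ is smallest at~$U$. With
  $V\triangleq U+\frac16u=(\frac12,\frac12,0)$ it follows that
  $\Bbar(u)=H(P)-H(U)\le H(V)-H(U)$.

  Now shift both $V$ and $U$ along $w=(1,-1,0)$. By~\eqref{eq:ray},
  \begin{equation*}
    \varphi(s)\triangleq H(V+sw)-H(U+sw)\le\Bbar(u)\le\varphi(0)
    \qquad\text{for }|s|\le\tfrac13 .
  \end{equation*}
  But $\beta''(x)=1/x+12x$, so
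  $\varphi''(0)=2\beta''(\frac12)-2\beta''(\frac13)=16-14>0$, a contradiction.
  Thus $B(\cdot,\Fcal_u)$ has at least two global maximizers on~$\Pcal_u^+$.
\end{example}

\end{document}
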